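# Approximation in Stochastic Scheduling: Priority Policies Without Solving the LP

Claude

*Autonomous unpublished manuscript*

We consider jobs with release dates and independent random processing times on $m$ identical parallel machines, with the expected total weighted completion time as objective. Let $\Delta$ bound the squared coefficients of variation, and put $\delta=\frac{m-1}{m}\Delta$. Möhring, Schulz, and Uetz [1999] obtained a priority policy with performance guarantee $3-\frac1m+\max\{1,\delta\}$ by solving a linear program with exponentially many constraints. We give a short, self-contained proof of their result in which no linear program is solved. The priority order is a merge of two sorted lists and takes $O(n\log n)$ time for $n$ jobs. Its guarantee is $2+\max\{1,\delta\}$, measured against the same LP bound. The same computation yields their guarantee for the WSEPT rule in the absence of release dates. We also prove the theorem for the original, LP-ordered policy, replacing the theory of supermodular polyhedra by a recursion on functions of one variable.

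Additional Key Words and Phrases: Stochastic scheduling, Approximation, Priority policy, Release dates, WSEPT rule

## 1. INTRODUCTION

The first constant performance guarantees for stochastic parallel machine scheduling with release dates, under bounded coefficients of variation, were obtained from linear programming. The linear program served two purposes: it bounded the optimum, and its solution determined the order of the jobs. Much of the work went into the second purpose. We show that this work can be omitted, and that the guarantee improves as a result.

*The model.* A set $J$ of $n$ jobs is to be processed without preemption on $m$ identical machines, each handling one job at a time. Job $j$ has a weight $w_j\ge0$, a release date $r_j\ge0$, and a random processing time $\boldsymbol p_j\ge 0$. The processing times are independent, with means $\mu_j>0$ and variances $\sigma_j^2\le\Delta\mu_j^2$. We write
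$$\delta:=\tfrac{m-1}{m}\Delta,\qquad \mu(A):=\sum_{j\in A}\mu_j,\qquad [j]:=\{1,\dots,j\}.$$

A *policy* decides over time which jobs to start. It may know all distributions and may leave machines idle, but it may use only observations from the past. Before it starts job $j$, it has observed nothing that depends on $\boldsymbol p_j$. Hence the start time $\boldsymbol S_j$ is independent of $\boldsymbol p_j$. Let $\boldsymbol C_j=\boldsymbol S_j+\boldsymbol p_j$. As usual, we consider policies with finite expected completion times, and $Z^{OPT}$ is the infimum of $\sum_j w_jE[\boldsymbol C_j]$ over them.

*Related work.* The main theorem of Möhring, Schulz, and Uetz [1999], henceforth MSU, is their Theorem 4.1. It states that scheduling in the order of an optimal solution to a certain LP relaxation is a polynomial-time policy with guarantee
$$3-\tfrac1m+\max\{1,\delta\}.$$
The proof extends the deterministic analysis of Hall, Schulz, Shmoys, and Wein [1997]. For the case without release dates, their Theorem 4.2 gives the guarantee $1+\frac{(\Delta+1)(m-1)}{2m}$ for WSEPT, the rule that orders jobs by nonincreasing $w_j/\mu_j$.

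For release dates, Schulz [2008] later gave on-line policies based on $\alpha$-points. Their guarantees are $2+\Delta$ with randomization and $1+\max\{\phi,\frac{\phi+1}{2}(1+\Delta)\}$ without, where $\phi$ is the golden ratio. Jäger [2022] gives a detailed account for one machine. Skutella, Sviridenko, and Uetz [2016] obtain $2+\Delta+\varepsilon$ on unrelated machines by randomized LP rounding. Without release dates, sharper bounds for WSEPT are due to Jäger and Skutella [2018] and to von Aspern, Schulz, and Vairo [2026].

The ordering idea used below comes from deterministic scheduling. The primal-dual algorithms of Davis, Gandhi, and Kothari [2013] for one machine, and of Ahmadi, Khuller, Purohit, and Yang [2017] for coflows, build a list from the back and compare the largest release date with the remaining load. See also Mastrolilli, Queyranne, Schulz, Svensson, and Uhan [2010]. Decomposing the objective by levels of the ratios $w_j/\mu_j$ is standard, and appears in both papers on WSEPT just cited.

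*Results.* In the model above, we show that a backward rule of this kind has guarantee $2+\max\{1,\delta\}$. This is smaller than the MSU bound by $1-\frac1m$, for all $m$ and $\Delta$. The rule is deterministic, runs in $O(n\log n)$ time, and does not need to know $\Delta$. Its analysis rests on one observation: each level set of the ratios consists of a prefix of the list whose release dates are small, together with jobs whose release dates pay for their completion times.

Since the MSU theorem names a particular policy, we also prove it for that policy, including the $O(n^2)$ bound for solving the LP. The two basic estimates, Theorem 3.1 and Lemma 4.1, are due to MSU. We prove both directly, and no proof in this paper invokes a result from the scheduling or polyhedral literature.

*Organization of the paper.* Section 2 states the relaxation, and Section 3 proves its validity. Section 4.1 completes the short proof. Sections 4.2 and 4.3 treat WSEPT and the LP-ordered policy, and Section 4.4 compares the proofs. Section 5 contains concluding remarks. The appendix solves the LP and is needed only for Section 4.3.

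## 2. APPROXIMATION AGAINST AN LP BOUND

Let $P$ be the set of all $x\in\mathbb R^n$ such that
$$x_j\ \ge\ r_j+\mu_j\qquad\text{for all } j\in J, \tag{1}$$
$$\frac{\mu(A)^2}{m}\ \le\ \sum_{j\in A}\mu_j\bigl(2x_j+(\delta-1)\mu_j\bigr)\qquad\text{for all } A\subseteq J. \tag{2}$$
Put $Z^{LP}:=\min\{\sum_j w_jx_j\mid x\in P\}$. After rearranging terms, this is linear program (8) of MSU.

To compare objective values we use the *level sets* $J_\theta:=\{j\in J\mid w_j/\mu_j>\theta\}$. Job $j$ belongs to $J_\theta$ for $0\le\theta<w_j/\mu_j$, so every $v\in\mathbb R^n$ satisfies
$$\sum_{j\in J}w_jv_j\ =\ \int_0^\infty\sum_{j\in J_\theta}\mu_jv_j\;d\theta. \tag{3}$$
It therefore suffices to compare $\mu$-weighted sums on each level set.

## 3. VALID INEQUALITIES

The following proof starts from the sum of squared machine loads, as in Eastman, Even, and Isaacs [1964].

**Theorem 3.1.** *For every policy, the vector with entries $x_j=E[\boldsymbol C_j]$ lies in $P$. In particular, $Z^{LP}\le Z^{OPT}$.*

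*Proof.* Inequality (1) follows from $\boldsymbol S_j\ge r_j$. For (2), fix $A$ and a realization of the processing times. Let $L_i$ be the total length of the jobs of $A$ on machine $i$. If $j\in A$ is preceded on its machine by jobs of $A$ of total length $s$, then $S_j\ge s$, and so $p_j(2S_j+p_j)\ge(s+p_j)^2-s^2$. These terms telescope on each machine. With the Cauchy–Schwarz inequality,
$$\sum_{j\in A}p_j(2S_j+p_j)\ \ge\ \sum_{i=1}^mL_i^2\ \ge\ \frac1m\Bigl(\sum_{j\in A}p_j\Bigr)^2 .$$
Take expectations. Since $\boldsymbol S_j$ is independent of $\boldsymbol p_j$, and the processing times are independent,
$$\sum_{j\in A}\bigl(2\mu_j(x_j-\mu_j)+\mu_j^2+\sigma_j^2\bigr)\ \ge\ \frac1m\Bigl(\mu(A)^2+\sum_{j\in A}\sigma_j^2\Bigr).$$
Now $(1-\frac1m)\sigma_j^2\le\delta\mu_j^2$ gives (2). □

## 4. PERFORMANCE GUARANTEES FOR PRIORITY POLICIES

Given a list of the jobs, the *job-based priority policy* starts each job as soon as it is released, all earlier jobs of the list have been started, and a machine is free. In this section jobs are numbered by their positions in the list under discussion, and $R_j:=\max_{k\le j}r_k$.

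### 4.1 Parallel machines with release dates

We first bound the completion times for an arbitrary list.

**Lemma 4.1.** *Under the job-based priority policy for the list $1,\dots,n$, every job $j$ satisfies*
$$E[\boldsymbol C_j]\ \le\ U_j:=R_j+\frac{\mu([j-1])}{m}+\mu_j, \tag{4}$$
*and*
$$\sum_{k\le j}\mu_kU_k\ \le\ R_j\,\mu([j])+\frac{\mu([j])^2}{2m}+\Bigl(1-\frac1{2m}\Bigr)\sum_{k\le j}\mu_k^2. \tag{5}$$

*Proof.* Fix a realization and a time $t$ with $R_j\le t<S_j$. The first job of the list not started by time $t$ lies in $[j]$, so it has been released. It can only be waiting because all $m$ machines are busy, and they are busy with jobs of $[j-1]$. Thus $m(S_j-R_j)\le\sum_{k<j}p_k$, and taking expectations gives (4). For (5), use $R_k\le R_j$ and $2\sum_{k\le j}\mu_k\,\mu([k-1])=\mu([j])^2-\sum_{k\le j}\mu_k^2$. □

We now choose the list.

**The backward rule.** Start with $A=J$. While $A\neq\emptyset$, select a job of $A$ as follows, put it in position $|A|$, and delete it from $A$.

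- If some release date in $A$ exceeds $\mu(A)/(2m)$, select a job with the largest release date. Call this job *late*.
- Otherwise, select a job with the smallest ratio $w_j/\mu_j$.

Ties are broken arbitrarily. The rule merges the order by release dates with the order by ratios, skipping jobs already placed and updating $\mu(A)$ as it goes. It thus takes $O(n\log n)$ time.

**Theorem 4.1.** *Let the processing times be independent with $\sigma_j^2\le\Delta\mu_j^2$, and let $\alpha:=2+\max\{1,\frac{m-1}{m}\Delta\}$. The job-based priority policy for the list of the backward rule satisfies*
$$\sum_{j\in J}w_jE[\boldsymbol C_j]\ \le\ \alpha Z^{LP}\ \le\ \alpha Z^{OPT}.$$

*Proof.* Let $x\in P$. Note that job $j$ was selected from the set $A=[j]$.

If $j$ is late, then $R_j=r_j$ and $\mu([j])/m<2r_j$. By (1),
$$U_j\ \le\ 3r_j+\mu_j\ \le\ \alpha x_j. \tag{6}$$
If $j$ is not late, then $R_j\le\mu([j])/(2m)$. By (5), (2), and $\mu_k\le x_k$,
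$$\sum_{k\le j}\mu_kU_k\ \le\ \frac{\mu([j])^2}{m}+\sum_{k\le j}\mu_k^2\ \le\ \sum_{k\le j}\mu_k(2x_k+\delta\mu_k)\ \le\ \alpha\sum_{k\le j}\mu_kx_k. \tag{7}$$

Fix $\theta\ge0$. Let $j$ be the last job of $J_\theta$ that is not late, with $j=0$ if there is none. Such a job has the smallest ratio in $[j]$, so $[j]\subseteq J_\theta$. All other jobs of $J_\theta$ are late. Applying (7) to $[j]$ and (6) to the others gives
$$\sum_{k\in J_\theta}\mu_kU_k\ \le\ \alpha\sum_{k\in J_\theta}\mu_kx_k .$$
By (3), $\sum_kw_kU_k\le\alpha\sum_kw_kx_k$. Lemma 4.1 and Theorem 3.1 complete the proof. □

### 4.2 Parallel machines without release dates

If all release dates are zero, no job is late and the backward rule is WSEPT. Keeping the exact coefficient in (5) then recovers Theorem 4.2 and Corollary 4.1 of MSU.

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, suppose that all $r_j=0$, and let $\gamma:=\frac{(\Delta+1)(m-1)}{2m}$. The expected cost of WSEPT satisfies*
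$$Z^{WSEPT}\ \le\ Z^{LP}+\gamma\sum_{j\in J}w_j\mu_j\ \le\ (1+\gamma)Z^{OPT}.$$

*Proof.* Let $x\in P$. Every level set is a prefix $[j]$ of the list. Since $R_j=0$ and $\frac{\delta-1}{2}+1-\frac1{2m}=\gamma$, inequalities (5) and (2) give
$$\sum_{k\le j}\mu_kU_k\ \le\ \sum_{k\le j}\mu_k(x_k+\gamma\mu_k).$$
Now (3) and (4) yield the first claim. The second follows from (1) and Theorem 3.1. □

### 4.3 The LP-ordered policy

The next statement is the MSU theorem for its original policy. The estimate is their argument in condensed form. The LP is solved by a different method, given in the appendix.

**Theorem 4.3.** *Under the assumptions of Theorem 4.1, let $x\in P$ and list the jobs so that $x_1\le\dots\le x_n$. The job-based priority policy satisfies*
$$E[\boldsymbol C_j]\ \le\ \Bigl(3-\frac1m+\max\{1,\delta\}\Bigr)x_j\qquad\text{for all } j\in J.$$
*Hence every optimal LP solution yields a policy with this performance guarantee. One such solution can be computed in $O(n^2)$ time.*

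*Proof.* For $k\le j$, inequality (1) shows that $r_k$, $\mu_k$, and $x_k$ are all at most $x_j$. Thus $2x_k+(\delta-1)\mu_k\le(1+\max\{1,\delta\})x_j$. Dividing (2) for $A=[j]$ by $\mu([j])$ gives $\mu([j])/m\le(1+\max\{1,\delta\})x_j$. Insert this into
$$U_j=R_j+\frac{\mu([j])}{m}+\Bigl(1-\frac1m\Bigr)\mu_j$$
and use $R_j,\mu_j\le x_j$. The remaining claims follow from Theorems 3.1 and A.1. □

### 4.4 Comparison with the earlier proofs

Besides the two basic estimates, the proof of MSU needs a lemma that bounds the load of a prefix by an LP value, and an algorithm for the LP. That algorithm combines three ingredients:

- the greedy theorem of Edmonds [1970];
- a theorem on reductions of supermodular polyhedra [Fujishige 1991, Theorem 3.3];
- a set function maximization adapted from Queyranne [1993].

Inequalities (6) and (7), with the observation on level sets, replace the lemma and all three ingredients. The proof of Theorem 4.1 applies to any point of $P$, for instance to the expected completion times of a competing policy, and nothing about LP optima is used.

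The approach of Schulz [2008] has the advantage of working on-line. It requires a virtual preemptive schedule, its $\alpha$-points, and the theorem of Goemans [1997] that this schedule solves a mean busy time relaxation. None of these is needed here. Moreover, its guarantees as stated exceed the MSU bound when $m$ is fixed and $\Delta$ is large, so they do not imply that bound.

## 5. CONCLUDING REMARKS

For the approximation guarantee of MSU, it is enough that the LP inequalities are valid. What an LP solution adds is the job-by-job bound of Theorem 4.3, whereas Theorem 4.1 bounds only the weighted sum.

The threshold $\mu(A)/(2m)$ was chosen for simplicity. If $\delta\ge1$ is known, one may use $\kappa\mu(A)/m$ with $\kappa=2/(\delta+1)$ instead. The factor in (6) becomes $1+1/\kappa=(\delta+3)/2$, and the factor in (7) becomes $(\kappa+\frac12)(\delta+1)+1=(\delta+7)/2$. The same proof then gives the guarantee $(\delta+7)/2$, which is better than Theorem 4.1 for $\delta>3$.

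## APPENDIX

## A. SOLVING THE LINEAR PROGRAM

The recursion below is a greedy algorithm in the spirit of Edmonds [1970], and its use of threshold sets is related to the separation method of Queyranne [1993]. Replacing the square in (2) by its tangents lets us prove correctness without supermodularity.

**Theorem A.1.** *A point of $P$ minimizing $\sum_jw_jx_j$ can be computed with $O(n^2)$ arithmetic operations. For rational data, all numbers have polynomial length.*

*Proof.* Substitute $y_j=x_j+\frac{\delta-1}{2}\mu_j$. This shifts the objective by a constant and turns the constraints into
$$y_j\ \ge\ a_j:=r_j+\tfrac{\delta+1}{2}\mu_j\quad(j\in J),\qquad\quad\sum_{k\in A}\mu_ky_k\ \ge\ \frac{\mu(A)^2}{2m}\quad(A\subseteq J).$$
Number the jobs by nonincreasing $w_j/\mu_j$. For $t\ge0$ put $g_0(t):=mt^2/2$, and for $j=1,\dots,n$ define
$$y_j:=\max\Bigl\{a_j,\ \max_{t\ge0}\Bigl(t-\frac{g_{j-1}(t)}{\mu_j}\Bigr)\Bigr\},\qquad g_j(t):=g_{j-1}(t)-\mu_j(t-y_j)^+ .$$
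Each $g_j$ is continuous, vanishes at $0$, and grows quadratically, so the maxima exist. The choice of $y_j$ ensures that $g_0\ge g_1\ge\dots\ge g_n\ge0$.

*Feasibility.* Clearly $y_j\ge a_j$. From $g_n\ge0$ we get $\sum_{k\in A}\mu_k(t-y_k)\le mt^2/2$ for all $A$ and $t\ge0$. Taking $t=\mu(A)/m$ gives the constraint for $A$.

*Optimality.* Let $y'$ be feasible, and fix $j$. Let $t$ be the largest zero of $g_j$, and put $B:=\{k\le j\mid y_k\le t\}$. The equation $g_j(t)=0$ gives
$$\sum_{k\in B}\mu_ky_k\ =\ t\mu(B)-\frac{mt^2}{2}\ \le\ \frac{\mu(B)^2}{2m}\ \le\ \sum_{k\in B}\mu_ky'_k .$$
Suppose $k\le j$ and $y_k>a_k$. The maximizer $s$ in the definition of $y_k$ satisfies $\mu_k(s-y_k)=g_{k-1}(s)\ge0$. Thus $s\ge y_k$ and $g_k(s)=0$. It follows that $g_j(s)=0$, so $y_k\le s\le t$ and $k\in B$. Consequently $y_k=a_k\le y'_k$ for all $k\in[j]\setminus B$. Together,
$$\sum_{k\le j}\mu_ky_k\ \le\ \sum_{k\le j}\mu_ky'_k .$$
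Every level set is a prefix, so (3) shows that $y$ is optimal.

*Running time.* The function $g_{j-1}$ has at most $j$ quadratic pieces, with breakpoints $y_1,\dots,y_{j-1}$. If these are kept sorted, one scan finds $y_j$ in $O(j)$ operations. Finally, maximizing over $t$ shows that $\mu_jy_j$ equals either $\mu_ja_j$ or $\frac{(\mu_j+\mu(D))^2}{2m}-\sum_{k\in D}\mu_ky_k$ for some $D\subseteq[j-1]$. The positive numbers $\mu_jy_j$ therefore have a common denominator of polynomial length and are at most $\max\{\mu_ja_j,\mu(J)^2\}$. □
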